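\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathsf{M}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Random Coding Bound\\[4pt]
on the Capacity of Almost Cover-Free Codes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}\quad
A binary code is an almost cover-free $(s,\ell)$-code if, for almost every choice of $s$ codewords, their disjunction covers no conjunction of $\ell$ other codewords. For $\ell\ge2$, D'yachkov, Vorobyev, Polyanskii and Shchukin obtained a lower bound on the capacity of such codes and derived from it an asymptotic bound for fixed $\ell$ and $s\to\infty$. Their proof rests on two constrained entropy optimization problems. We prove both bounds without solving any optimization problem. Random constant weight columns are compared with columns having independent entries, after which the error probability is bounded by the generating function of one binomial random variable.

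\medskip

{\sl Index terms}.\quad {\sf Almost cover-free codes, capacity, random coding bounds, constant weight codes, change of measure, nonadaptive group testing}.

\section{Statement of Problem and Results}

\subsection{Notations and Definitions}

We write $\eq$ for equality by definition and put $[t]\eq\{1,\dots,t\}$. A {\em code} of length $N$ and size $t$ is a binary $N\times t$ matrix $X$. Its columns $\x(1),\dots,\x(t)$ are the {\em codewords}, and the {\em weight} of a column is its number of ones. Disjunction $\bigvee$ and conjunction $\bigwedge$ act coordinatewise, and $\mathbf u\succeq\mathbf v$ ($\mathbf u$ {\em covers} $\mathbf v$) means that $u_i\ge v_i$ for all $i$. For $0<Q,p<1$, the binary entropy and the Kullback--Leibler divergence are
\begin{align*}
h(Q)&\eq-Q\log_2Q-(1-Q)\log_2(1-Q),\\
K(Q,p)&\eq-Q\log_2p-(1-Q)\log_2(1-p)-h(Q).
\end{align*}
In particular, $K(Q,Q)=0$.

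\subsection{Almost Cover-Free Codes}

Throughout, $s$ and $\ell$ are positive integers that do not depend on $N$. The two definitions below are taken from~\cite{dvps}.

\medskip
\textbf{Definition 1.}\quad
An $s$-subset $\cS\subset[t]$ is {\em $(s,\ell)$-bad} (briefly, {\em bad}) for a code $X$ if some $\ell$-subset $\cL\subset[t]\setminus\cS$ satisfies
\begin{equation}\label{bad}
\bigvee_{j\in\cS}\x(j)\,\succeq\,\bigwedge_{j\in\cL}\x(j).
\end{equation}

\textbf{Definition 2.}\quad
For $R>0$ and large $N$, let $\epsilon(s,\ell,R,N)$ be the least possible fraction of bad sets among all $s$-subsets, over codes of length $N$ and size $t=\lceil2^{RN}\rceil$. The {\em error exponent} and the {\em capacity} of almost cover-free $(s,\ell)$-codes are
$$
\E(s,\ell,R)\eq\limsup_{N\to\infty}\frac{-\log_2\epsilon(s,\ell,R,N)}{N},
\qquad
C(s,\ell)\eq\sup\{R>0:\ \E(s,\ell,R)>0\},
$$
with the conventions $-\log_20=+\infty$ and $\sup\varnothing=0$.

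\medskip
Codes with no bad sets at all are the cover-free codes of Kautz and Singleton~\cite{ks} ($\ell=1$) and of Mitchell and Piper~\cite{mp} ($\ell\ge2$). The use of almost cover-free codes in group testing for defective complexes is explained in~\cite{dvps}.

\subsection{Lower Bounds on $C(s,\ell)$}

D'yachkov, Vorobyev, Polyanskii and Shchukin used random constant weight codes to bound the capacity from below, in~\cite{ld} for $\ell=1$ and in~\cite{dvps} for $\ell\ge2$. Polyansky~\cite{pol} later gave lower and upper bounds that have the same order for fixed $\ell$ and $s\to\infty$.

We first prove an explicit bound with a free parameter $p$. This is done in Section~\ref{PT1}.

\medskip
\textbf{Theorem 1.}\quad (Random coding bound in explicit form.)\quad
{\em For all $s,\ell\ge1$ and all $Q,p\in(0,1)$,}
\begin{equation}\label{F}
C(s,\ell)\ge\frac{F(Q,p)}{\ell},\qquad
F(Q,p)\eq-(1-Q)^s\log_2(1-p^\ell)-\ell\,K(Q,p).
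\end{equation}

In Section~\ref{PT2}, two substitutions in~\eqref{F} give the two claims of the main theorem of~\cite{dvps}.

\medskip
\textbf{Theorem 2.}\quad (Random coding bound in parametric form \cite[Theorem~3]{dvps}.)\quad
{\em Let $\ell\ge2$.}

\textbf{Claim 1.}\quad
{\em For $s\ge1$ and $0<Q<1$, put $\hat q\eq1-(1-Q)^s$. The equation
\begin{equation}\label{z}
Q=\frac{(1-z)(1-(1-z)^\ell)-(1-\hat q)z(1-z)^\ell}{1-(1-z)^\ell}
\end{equation}
has exactly one root $z\in(0,1)$. For this root, let
\begin{multline}\label{D}
\D(\ell,Q,\hat q)\eq(1-Q)\,\ell\log_2z-(1-\hat q)\log_2[1-(1-z)^\ell]\\
+\ell\left(\frac{1-Q}{z}(1-z)-\Bigl(\frac{1-Q}{z}-\hat q\Bigr)(1-z)^\ell\right)\log_2[1-z]+\ell\,h(Q).
\end{multline}
Then}
\begin{equation}\label{C}
C(s,\ell)\ge\underline C(s,\ell)\eq\frac1\ell\,\sup_{0<Q<1}\D(\ell,Q,\hat q).
\end{equation}

\textbf{Claim 2.}\quad
{\em If $\ell$ is fixed and $s\to\infty$, then}
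\begin{equation}\label{as}
C(s,\ell)\ge\frac{\log_2e}{s^\ell}\cdot\frac{\ell^{\ell-1}}{e^\ell}\,(1+o(1)).
\end{equation}

In~\cite{dvps}, the supremum in~\eqref{C} is written as a maximum over $0\le Q\le1$. This is the same number, since at the endpoints~\eqref{D} is understood as a limit (see also the Remark in Section~\ref{PT2}).

The proof in~\cite{dvps} enumerates the joint types of $s$ columns and of $\ell$ columns. This leads to two minimization problems, in $2^s$ and $2^\ell$ variables, which are solved by Lagrange multipliers. Claim~2 then requires an asymptotic expansion of~\eqref{z} and~\eqref{D}. That route also finds the exact exponents of two auxiliary probabilities, which we do not compute. A lower bound on the capacity needs only upper bounds on probabilities, and the elementary inequality~\eqref{cmp} below replaces both minimization problems. This comparison refers to the arXiv text of~\cite{dvps}; of~\cite{pol} we have consulted only the abstract.

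The ensemble and the conditional union bound used below are those of~\cite{dvps,ld}. The other tools are classical. Viewing a constant weight word as a Bernoulli word conditioned on its weight is standard in information theory~\cite{ck}, and raising a union bound to a power $\rho\le1$ is due to Gallager~\cite{gal}. For related direct derivations of constant composition exponents in channel coding, see~\cite{sca}. Conditioning on the number of zero rows is the usual way to analyse the COMP decoder in group testing~\cite[Chapter~2]{ajs}. Our contribution is to observe that these tools give exactly the bound~\eqref{C}, provided that the two sides of~\eqref{bad} are compared with Bernoulli columns of {\em different} densities: $Q$ on the left and $p=1-z$ on the right.

\section{Proof of Theorem 1}\label{PT1}

Fix $Q,p\in(0,1)$ and put $\hat q\eq1-(1-Q)^s$. It suffices to show that $\E(s,\ell,R)>0$ whenever $0<\ell R<F(Q,p)$.

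Draw $t=\lceil2^{RN}\rceil$ codewords independently and uniformly from the columns of weight $w\eq\lfloor QN\rfloor$, and fix an $s$-subset $\cS\subset[t]$. By symmetry, the expected fraction of bad sets equals $\Pr\{\cS\text{ is bad}\}$. Hence $\epsilon(s,\ell,R,N)\le\Pr\{\cS\text{ is bad}\}$.

\medskip
{\em Comparison with independent entries.}
For $0<a<1$, call a random column {\em $a$-Bernoulli} if its entries are independent and equal $1$ with probability $a$. Stirling's formula gives $\binom Nw=2^{Nh(Q)+o(N)}$, so such a column has weight $w$ with probability
\begin{equation}\label{b}
b(a)\eq\binom Nw a^w(1-a)^{N-w}=2^{-NK(Q,a)+o(N)}.
\end{equation}
Conditioned on this event, it is uniform among the columns of weight $w$. Therefore every nonnegative function $f$ of $k$ columns satisfies
\begin{equation}\label{cmp}
\M f=\frac{\M_a\bigl[f\cdot\mathbf 1\{\text{all $k$ columns have weight }w\}\bigr]}{b(a)^k}\le\frac{\M_af}{b(a)^k}.
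\end{equation}
Here $\M$ is the expectation over $k$ independent uniform columns of weight $w$, and $\M_a$ is the expectation over $k$ independent $a$-Bernoulli columns.

\medskip
{\em The columns outside $\cS$.}
Condition on the columns $\x(j)$, $j\in\cS$, and let $Z$ be the number of rows in which they are all zero. An $\ell$-subset $\cL\subset[t]\setminus\cS$ satisfies~\eqref{bad} exactly when none of these $Z$ rows has ones in all columns of $\cL$. If the columns of $\cL$ were $p$-Bernoulli, this event would have probability $(1-p^\ell)^Z$. Apply~\eqref{cmp} to its indicator, with $a=p$ and $k=\ell$, and sum over the at most $t^\ell$ sets $\cL$:
\begin{equation}\label{cond}
\Pr\{\cS\text{ is bad}\mid\x(j),\,j\in\cS\}\le\left(\frac{t}{b(p)}\right)^{\ell}(1-p^\ell)^Z.
\end{equation}

{\em The columns in $\cS$.}
Fix $0<\rho\le1$. A probability is at most its own $\rho$-th power, so~\eqref{cond} stays true when its right-hand side is raised to the power $\rho$. Average the resulting inequality over the columns of $\cS$, using~\eqref{cmp} with $a=Q$ and $k=s$. For $Q$-Bernoulli columns, $Z$ is binomial with parameters $N$ and $1-\hat q$, so $\M_Q\,y^Z=[\hat q+(1-\hat q)y]^N$ for $y>0$. Thus
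$$
\Pr\{\cS\text{ is bad}\}\le\frac1{b(Q)^s}\left(\frac{t}{b(p)}\right)^{\ell\rho}
\bigl[\hat q+(1-\hat q)(1-p^\ell)^\rho\bigr]^N=2^{-N\varphi(\rho)+o(N)},
$$
where, by~\eqref{b} and $K(Q,Q)=0$,
$$
\varphi(\rho)\eq-\log_2\bigl[\hat q+(1-\hat q)(1-p^\ell)^\rho\bigr]-\rho\,\ell\,\bigl(R+K(Q,p)\bigr).
$$
We have $\varphi(0)=0$ and $\varphi'(0)=F(Q,p)-\ell R>0$. Hence $\E(s,\ell,R)\ge\varphi(\rho)>0$ for small $\rho>0$. $\qquad\square$

\section{Proof of Theorem 2}\label{PT2}

\textbf{Proof of Claim 1.}\quad
Fix $Q\in(0,1)$ and write $p\eq1-z$. Equation~\eqref{z} reads $Q=g(p)$, where
\begin{equation}\label{g}
g(p)\eq p-\frac{(1-\hat q)(1-p)p^\ell}{1-p^\ell}
=1-\hat q\,(1-p)-\frac{1-\hat q}{1+p+\dots+p^{\ell-1}}.
\end{equation}
The last expression is continuous and strictly increasing on $[0,1]$, with $g(0)=0$ and $g(1)=1-(1-Q)^s/\ell>Q$. So there is exactly one root in $(0,1)$.

At this root put $c\eq(1-Q)/z$. The first expression in~\eqref{g} gives $(c-1)(1-p^\ell)=(1-\hat q)p^\ell$, that is, $(c-\hat q)p^\ell=c-1$. The large bracket in~\eqref{D} therefore equals
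$$
cp-(c-\hat q)p^\ell=1-cz=Q.
$$
Consequently,
\begin{align*}
\D(\ell,Q,\hat q)&=-(1-\hat q)\log_2(1-p^\ell)+\ell\bigl[(1-Q)\log_2(1-p)+Q\log_2p+h(Q)\bigr]\\
&=F(Q,p).
\end{align*}
By Theorem~1, $C(s,\ell)\ge\D(\ell,Q,\hat q)/\ell$ for every $Q\in(0,1)$, which is~\eqref{C}. $\qquad\square$

\medskip
\textbf{Proof of Claim 2.}\quad
Take $p=Q=\ell/(s+\ell)$ in Theorem~1, so that the divergence term vanishes. Since $-\log_2(1-Q^\ell)\ge Q^\ell\log_2e$ and $(1-Q)^s=(1+\ell/s)^{-s}\ge e^{-\ell}$, we get
$$
C(s,\ell)\ge\frac{\log_2e}{(s+\ell)^\ell}\cdot\frac{\ell^{\ell-1}}{e^\ell}
\qquad\text{for every }s\ge1.
$$
This implies~\eqref{as}. $\qquad\square$

\medskip
\textbf{Remark.}\quad
The following facts are not used above, but they explain equation~\eqref{z}. Differentiating~\eqref{F} gives
$$
\frac{\partial F(Q,p)}{\partial p}=\frac{\ell\log_2e}{p(1-p)}\,\bigl(Q-g(p)\bigr).
$$
So~\eqref{z} selects the best $p$ in Theorem~1, and $\D(\ell,Q,\hat q)=\max_pF(Q,p)\ge F(Q,Q)>0$. Also $F(Q,p)\le\ell\,h(Q)$, because $-(1-Q)^s\log_2(1-p^\ell)\le-(1-Q)\log_2(1-p)$. Thus $\D$ tends to $0$ as $Q\to0$ and as $Q\to1$. As $g$ is continuous in $(Q,p)$ and strictly increasing in $p$, the root and $\D$ are continuous in $Q$. Hence the supremum in~\eqref{C} is attained inside $(0,1)$.

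\end{document}
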